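# Normality Without Loss in Panel Stochastic Frontier Models with Many Firms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many methods for finding efficient firms treat estimated firm effects as normally distributed. We show that this condition can be produced from the data. An explicit randomized transformation turns a panel with unknown, firm-specific error distributions into a vector that is close in total variation to independent normal observations of the true effects, at an arbitrarily small cost in variance. With $N$ firms, $T$ periods and $q>2$ moments, the smallest error attainable by any transformation is of exact order $\min\{1,(N/T^{q-2})^{1/2}\}$, and ours attains it. We also determine the range of $N$ under exponential tails, and treat serial dependence and estimated slopes. Finally, with two moments and no gap between efficient and inefficient firms, the minimax rate for the frontier is $T^{-1/2}\min\{T,\log N\}^{-3/2}$.

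Keywords: Panel Data, Fixed Effect Stochastic Frontier Model, Zero Inefficiency, Le Cam Deficiency, Minimax Rate.

# 1 Introduction

In the panel stochastic frontier (SF) model of Schmidt and Sickles (1984), statements about efficiency are statements about $N$ firm effects, each measured with error from $T$ observations. Much of the available inference takes these errors to be normal. Examples are the subsets of best firms in Horrace and Schmidt (2000) and the zero inefficiency likelihood of Kumbhakar, Parmeter and Tsionas (2013).

Horrace, Jung and Lee (2021; HJL hereafter) regard this reliance on parametric assumptions as a main weakness of the literature, and replace it with an adaptive LASSO. They need only $q\ge4$ moments and $NT^{1-q/2}(\log T)^{2q}\to0$. In exchange, the smallest positive inefficiency must be much larger than $(\log N)/\sqrt T$. If the inefficiencies have a positive density at zero, that fails unless $T$ is much larger than $N^2$. The researcher thus appears to need either normal errors or well separated firms.

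The central limit theorem does not settle the matter. With skewed errors, the vector of firm means is distinguishable from its normal approximation once $N/T\to\infty$. High-dimensional central limit theorems allow larger $N$, but for special events such as rectangles (Chernozhukov, Chetverikov and Kato, 2017). They do not justify an arbitrary likelihood or deconvolution procedure.

In this paper we replace each firm mean by a random draw whose conditional distribution cancels the non-normality of the data. The draw uses only a bound on the error variance, and its variance exceeds the corresponding bound for the firm mean by a factor $1+\varepsilon$, for any fixed $\varepsilon>0$. The $N$ draws are asymptotically normal *jointly and in total variation*, so every procedure designed for normal effects applies to them. We find the range of panels for which this is possible, and prove that no other transformation has a larger range:

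| Errors | Range in which normality can be produced |
|---|---|
| $q>2$ moments | $N=o(T^{q-2})$ |
| sub-exponential | $\log N\lesssim T^{1/3}$ |
| sub-Gaussian | $\log N\lesssim T^{1/2}$ |
| bounded | $\log N\lesssim T$ |

Up to logarithms, the first range is the square of the range in HJL. The same construction yields a minimax estimator of the frontier that needs neither normality nor separation.

The closest work on the transformation is Lou, Bresler and Pananjady (2024). They convert observations from *known* Laplace, Erlang and uniform location families into normal ones by normalizing the positive part of a signed kernel, and we borrow that step. The asymptotic equivalence results of Grama and Nussbaum (1998) also start from a known family. Here one kernel must work for all error laws. We build it from the Poisson product estimator of Wagner (1987) and Beskos, Papaspiliopoulos, Roberts and Fearnhead (2006). Jochmans and Weidner (2019) and Chen, Deb and Ignatiadis (2026) analyze particular procedures under non-normal noise, namely bias-corrected distribution estimates and empirical Bayes.

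For the frontier, the closest work is Carpentier, Delattre, Roquain and Verzelen (2021), who obtain the factor $(\log N)^{-3/2}$ under exactly normal noise. We follow them in inverting Chebyshev tests and matching moments. A change of regime at $T\asymp\log N$ appears in Vinayak, Kong, Valiant and Kakade (2019), for Wasserstein estimation of binomial mixtures.

Section 2 gives the model and the transformation, and Section 3 gives its properties. Section 4 treats the frontier, Section 5 discusses computation, and Section 6 concludes. The Appendix contains the proofs.

# 2 A Transformation to Normal Firm Effects

## 2.1 Production function

For $i=1,\dots,N$ and $t=1,\dots,T$, let
$$y_{it}=\alpha_0+x_{it}'\beta_0+v_{it}-u_i,\qquad u_i\ge0. \tag{1}$$
The effects $\alpha_i=\alpha_0-u_i$ are arbitrary constants, collected in $\boldsymbol\alpha$. If they are random, all assumptions and results are conditional on them. Until Section 3.3 we take $\beta_0$ as known, so that we observe
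$$z_{it}=y_{it}-x_{it}'\beta_0=\alpha_i+v_{it}.$$
Write $E_{t-1}$ for expectation given a firm's errors before period $t$.

**Assumption 1** The error sequences are independent over $i$, with $E_{t-1}v_{it}=0$ and $E_{t-1}v_{it}^2\le\sigma^2$ for a known $\sigma>0$.

**Assumption 2** For some $\mu\ge1$, one of the following holds for all $i,t$.

(i) $E_{t-1}|v_{it}|^q\le\mu\sigma^q$, where $q>2$.

(ii) $E\exp(|v_{it}/(\mu\sigma)|^a)\le2$, where $0<a\le\infty$ and $a=\infty$ means $|v_{it}|\le\mu\sigma$.

In case (ii) we put $\Lambda=T^{a/(a+2)}$, with $\Lambda=T$ if $a=\infty$. The errors may be skewed, discrete or conditionally heteroskedastic. Their laws may vary with the firm, the period and the inefficiency.

## 2.2 The transformation

Fix $\varepsilon\in(0,1]$ and set
$$\tau^2=(1+\varepsilon)\sigma^2/T,\qquad T_0=\lfloor\varepsilon T/10\rfloor,\qquad n=(1-\varepsilon/5)T.$$
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The following steps are carried out independently for each firm.

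1. Split the first $T_0$ periods into blocks of length $\lceil80/\varepsilon\rceil$, and let $m_i$ be the median of the complete block means (Nemirovsky and Yudin, 1983). If there is no complete block, put $m_i=0$.

2. Draw $M_i\sim\text{Poisson}(n)$, and reset it to zero if it exceeds $T-T_0$. For $t\le M_i$ put $w_{it}=(z_{i,T_0+t}-m_i)/(n\tau)$.

3. Form the function
$$k_i(x)=\prod_{t=1}^{M_i}\Big(1-w_{it}\frac{d}{dx}\Big)\phi(x). \tag{2}$$
Draw $X_i$ from the density proportional to $\max\{k_i,0\}$, and report $\tilde\alpha_i=m_i+\tau X_i$.

To see the idea, put $D=(\alpha_i-m_i)/\tau$. Each factor in (2) is linear in one observation, so its conditional mean is $1-(D/n)\,d/dx$ whatever the error law. Averaging over a Poisson number of factors gives $\exp(-D\,d/dx)$, which is translation by $D$. Apart from the reset, therefore, $k_i$ has conditional mean exactly $\phi(\cdot-D)$. The difficulty is that $k_i$ takes negative values, and the main work is to measure the effect of removing them.

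# 3 Normality Properties

## 3.1 Accuracy

Let $\mathrm{TV}$ denote total variation distance and let $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. Recall that $\mathrm{TV}\le H$ and $H^2\le2\,\mathrm{TV}$, and that $H^2$ is convex and is subadditive over products. We write $\mathcal L$ for a law.

**Theorem 1** *Suppose Assumption 1 holds, and let $H_i=H(\mathcal L(\tilde\alpha_i),\mathcal N(\alpha_i,\tau^2))$.*

*(i) Under Assumption 2(i), $H_i\le C\mu T^{1-q/2}$, where $C$ depends only on $(q,\varepsilon)$.*

*(ii) Under Assumption 2(ii), $H_i\le Ce^{-c\Lambda}$, where $c,C>0$ depend only on $(a,\mu,\varepsilon)$.*

*In both cases $\mathrm{TV}(\mathcal L(\tilde{\boldsymbol\alpha}),\mathcal N(\boldsymbol\alpha,\tau^2I_N))\le\sqrt N\max_iH_i$.*

The quantity $\mu T^{1-q/2}$ is the Lyapunov ratio. It governs the normal approximation of a sample mean only for $q\le3$, because skewness leaves an error of order $T^{-1/2}$. Adding normal noise to the mean does not remove the third cumulant. For $\tilde\alpha_i$ the ratio governs the error for every $q$, in a stronger metric. The transformation uses none of $q$, $a$ and $\mu$.

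It follows that any test, confidence set or selection rule applied to $\tilde{\boldsymbol\alpha}$ has its normal-theory error probabilities, up to the bound in the theorem and uniformly in $\boldsymbol\alpha$. If the $u_i$ are drawn from a parametric family, the normal-noise SF likelihood for $\tilde{\boldsymbol\alpha}$ is correctly specified up to the same bound.

Unknown firm-specific variances can be handled as well. Let $J=\lfloor T_0/2\rfloor\ge1$ and
$$\hat\sigma_i^2=\frac{1+\varepsilon}{2J}\sum_{j=1}^J(z_{i,2j}-z_{i,2j-1})^2,$$
with any positive value substituted if this is zero.

**Corollary** *Suppose Assumptions 1 and 2(i) hold for firm $i$ with an unknown $\sigma_i$ in place of $\sigma$, and that $E_{t-1}v_{it}^2=\sigma_i^2$. Use $\hat\tau_i^2=(1+\varepsilon)\hat\sigma_i^2/T$ in place of $\tau^2$. Up to a total variation error $C(q,\mu,\varepsilon)\sqrt N\,T^{1-q/2}$, the variables $(\tilde\alpha_i-\alpha_i)/\hat\tau_i$ are i.i.d. $\mathcal N(0,1)$ and independent of $(\hat\tau_1,\dots,\hat\tau_N)$.*

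## 3.2 Optimality

The deficiency (Le Cam, 1964) of the panel with respect to the normal model is
$$\Delta_{NT}=\inf_{\text{rules}}\ \sup\ \mathrm{TV}\big(\mathcal L(\text{output}),\mathcal N(\boldsymbol\alpha,\tau^2I_N)\big).$$
The infimum is over all randomized maps from the panel to $\mathbb R^N$, including those that pool firms and know the constants in Assumption 2. The supremum is over all $\boldsymbol\alpha$ and all error laws satisfying Assumptions 1 and 2.

**Theorem 2** *There are $c,C>0$, depending only on $\varepsilon$, $\mu$ and $q$ or $a$, such that the following hold.*

*(i) Under Assumption 2(i), for all $N$ and $T$,*
$$c\min\Big\{1,\sqrt{N/T^{q-2}}\Big\}\le\Delta_{NT}\le C\min\Big\{1,\sqrt{N/T^{q-2}}\Big\}.$$
*Moreover, $\Delta_{NT}\to1$ if $N/T^{q-2}\to\infty$.*

*(ii) Under Assumption 2(ii), as $T\to\infty$, $\Delta_{NT}\to0$ if $\log N\le c\Lambda$, and $\Delta_{NT}\to1$ if $\log N\ge C\Lambda$.*

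The upper bounds are attained by $\tilde{\boldsymbol\alpha}$. The lower bounds use errors that are i.i.d. over time, with about half of the firms fully efficient. Since $\varepsilon$ is arbitrary, it may be sent to zero slowly along any sequence with $N=o(T^{q-2})$. The variance is then asymptotically that of a firm mean with error variance $\sigma^2$.

## 3.3 Serial dependence and estimated slopes

We now replace Assumptions 1 and 2 by conditions of the kind used in HJL.

**Assumption 3** (i) The error sequences are independent over $i$, have mean zero, and are strong mixing with coefficients at most $c_\alpha\varrho^t$, where $0<\varrho<1$. For some $q>2$, $\sup_{i,t}E|v_{it}|^q<\infty$.

(ii) A known $\sigma>0$ satisfies $\sigma^2\ge\limsup_{b\to\infty}\sup_{i,t}b^{-1}\mathrm{Var}(\sum_{s=t+1}^{t+b}v_{is})$.

(iii) $\sup_{i,t}E\|x_{it}\|^2<\infty$, and an estimator satisfies $\hat\beta-\beta_0=O_p((NT)^{-1/2})$.

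(iv) $T\to\infty$ and $NT^{2-q}(\log T)^{4q}\to0$.

Parts (i), (iii) and (iv) follow from Assumption 2 of HJL with its separation condition deleted. The limit in (ii) is finite by Davydov's inequality.

Form $T'=\lfloor T/(b+b')\rfloor$ blocks of length $b=\lceil(\log T)^2\rceil$, separated by gaps of length $b'=\lceil(\log T)^{3/2}\rceil$. Average the residuals $y_{it}-x_{it}'\hat\beta$ within each block, and add independent $\mathcal N(0,\varepsilon\sigma^2/(4b))$ noise to each average. Apply Section 2.2 to these $T'$ numbers, with $\varepsilon/3$ in place of $\varepsilon$ and variance bound $\sigma'^2=T'\tau^2/(1+\varepsilon/3)$. The target variance is again $\tau^2$.

**Theorem 3** *Suppose Assumption 3 holds.*

*(i) If $\beta_0$ is used in place of $\hat\beta$, then $\mathrm{TV}(\mathcal L(\tilde{\boldsymbol\alpha}),\mathcal N(\boldsymbol\alpha,\tau^2I_N))\to0$.*

*(ii) If $\hat\beta$ is used, then $\Pr(\tilde{\boldsymbol\alpha}\in A_{NT})\to0$ for every sequence of Borel sets whose probabilities under $\mathcal N(\boldsymbol\alpha,\tau^2I_N)$ tend to zero.*

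Part (i) preserves significance levels at a hypothesized slope. Part (ii) is weaker, since slope estimation can affect limiting distributions, as it does in Theorem 2 of HJL. It still carries over every consistency result and every rate of convergence in probability from the normal model.

# 4 The Frontier Without Separation

Suppose that at least $\delta N$ firms have $u_i=0$, for a fixed $\delta\in(0,1)$. The other inefficiencies are unrestricted. Take $\varepsilon=1$ and $K=\lfloor c_0\min\{T,\log N\}\rfloor$, where $c_0$ is an absolute constant given in the proof. With $\mathsf T_K$ the Chebyshev polynomial of degree $K$, define
$$f(x)=g(x/\sqrt K)^2,\qquad g(y)=\mathsf T_K(1+y)\Big(\frac{\sin y}{y}\Big)^{2K}.$$
The function $f$ is at most one on $(-\infty,0]$ and rises steeply to the right of zero. Hence $F(\theta)=N^{-1}\sum_if((\alpha_i-\theta)/\tau)$ is small above the frontier and large just below it.

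Let $\iota=\sqrt{-1}$ and $\hat f(\omega)=\int f(x)e^{-\iota\omega x}dx$. Put
$$Z_i(\omega)=e^{\iota\omega m_i/\tau}\prod_{t=1}^{M_i}(1+\iota\omega w_{it}), \tag{3}$$
replaced by zero when its modulus exceeds $e^{22K}$. The estimator, which does not use $\delta$, is
$$\check\alpha=\sup\{\theta:\hat F(\theta)>2\},\qquad \hat F(\theta)=\mathrm{Re}\,\frac1{2\pi N}\sum_{i=1}^N\int\hat f(\omega)e^{-\iota\omega\theta/\tau}Z_i(\omega)\,d\omega.$$

**Theorem 4** *Let $r_{NT}=\sigma T^{-1/2}\min\{T,\log N\}^{-3/2}$. There are $c,C,n_0>0$, depending only on $\delta$, such that the following hold for all $N,T\ge n_0$.*

*(i) Under Assumption 1 alone, $\Pr(\alpha_0-Cr_{NT}\le\check\alpha\le\alpha_0)\ge1-2N^{-1/4}$.*

*(ii) Every estimator of $\alpha_0$ errs by at least $cr_{NT}$ with probability at least $1/3$ in some model satisfying Assumption 1 with at least $\delta N$ efficient firms. The errors in that model can be taken bounded and i.i.d. over time.*

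*(iii) Under Assumption 3, replace (3) by $Z_i(\omega)=\exp(\iota\omega\tilde\alpha_i/\tau+\omega^2/2)$, with $\tilde\alpha_i$ from Section 3.3. Then $\Pr(\alpha_0-Cr_{NT}\le\check\alpha\le\alpha_0)\to1$ as $(N,T)\to\infty$.*

When $\log N\le T$, two moments deliver the rate that Carpentier et al. (2021) show to be optimal under normal noise of known variance. For comparison, the bound for the largest estimated fixed effect is $O_p(T^{-1/2}\log N)$ (Park, Sickles and Simar, 1998; HJL). When $\log N>T$, the rate stays at $\sigma/T^2$. This is a limit of identification: the proof exhibits observationally equivalent populations whose frontiers differ by that order.

The theorem also shows which parts of the oracle property in HJL depend on separation. By (ii), the $\sqrt{NT}$ rate for the frontier does. Their limit law for individual inefficiencies does not. If $\hat\alpha_i$ is the mean residual of firm $i$, then (iii) gives
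$$\sqrt T(\check\alpha-\hat\alpha_i-u_i)=-T^{-1/2}\sum_{t=1}^Tv_{it}+o_p(1),$$
just as if the frontier were known.

# 5 Computation

Let $e_j$ be the elementary symmetric polynomials in $w_{i1},\dots,w_{iM_i}$, and let $\mathrm{He}_j$ be the Hermite polynomials. Then
$$k_i(x)=\phi(x)\sum_{j\ge0}e_j\mathrm{He}_j(x),\qquad\int_{-\infty}^xk_i=\Phi(x)-\phi(x)\sum_{j\ge1}e_j\mathrm{He}_{j-1}(x).$$
The $e_j$ take $O(T^2)$ operations, and $X_i$ can be drawn by inverting the second expression on the intervals where $k_i>0$. Our constants are chosen to keep the proofs short and are conservative. We make no claim about numerical performance in very short panels.

# 6 Conclusion

Normality of estimated firm effects can be obtained by transforming the data, with an arbitrarily small increase in variance. Under $q$ moments this is possible exactly when $N=o(T^{q-2})$, and a version holds under the dependence conditions of HJL. For the frontier, two moments suffice to attain the normal-theory rate until $\log N$ reaches the order of $T$. Theorems 1–3 place no restriction on the effects, so they apply equally to panels of teachers, hospitals or funds.

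# A Appendix: Proofs

We drop the firm index where possible. For real $w_1,\dots,w_M$, define $k$ by (2) and let $L(\zeta)=\prod_{t\le M}(1+\zeta w_t)$. Write $\zeta=s+\iota\omega$. Integration by parts and Fourier inversion give, for every real $s$,
$$\int e^{\zeta x}k(x)\,dx=e^{\zeta^2/2}L(\zeta),\qquad k(x)=\frac1{2\pi}\int e^{-\zeta x+\zeta^2/2}L(\zeta)\,d\omega. \tag{A.1}$$
In particular $\int k=1$. Let $k_\pm$ be the positive and negative parts of $k$, let $\nu=\int k_-$, and let $\tilde k=k_+/(1+\nu)$. Then
$$|\tilde k-k|\le k_-+\min(\nu,1)|k|,\qquad\|\tilde k-k\|_1=2\nu. \tag{A.2}$$

We say that *condition (P)* holds if $(w_t)_{t\ge1}$ is an adapted sequence, $M\sim\text{Poisson}(n)$ is independent of its filtration, and for constants $D$ and $\rho<1$,
$$nE_{t-1}w_t=D,\qquad nE_{t-1}w_t^2\le\rho.$$
We first prove three lemmas.

**Lemma A.1** *Suppose (P) holds and put $\gamma_0=(1-\rho)/2$. Constants depend only on $\rho$.*

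*(a) If $g_1,g_2\ge0$, $nE_{t-1}[g_1(w_t)-1]\le d_1$ and $nE_{t-1}g_2(w_t)\le d_2$, then*
$$E\prod_{t\le M}g_1(w_t)\le e^{d_1},\qquad E\sum_{t\le M}g_2(w_t)\prod_{r\le M,\,r\ne t}g_1(w_r)\le d_2e^{d_1}.$$

*(b) $EL(\zeta)=e^{\zeta D}$ and $E|L(\zeta)|^2\le e^{2sD+\rho|\zeta|^2}$.*

*(c) $E\|k\|_1^2\le C$ and $Ek=\phi(\cdot-D)$.*

*(d) For $h>0$, $\Pr(\sum_{t\le M}w_t^2\mathbf 1\{|w_t|\le h\}>1-\gamma_0)\le e^{-c/h^2}$.*

**Proof of Lemma A.1** (a) Given $M$, iterated conditioning bounds the two expectations by $(1+d_1/n)^M$ and $M(d_2/n)(1+d_1/n)^{M-1}$. Now average over $M$.

(b) Apply (a) to $g_1(w)=|1+\zeta w|^2=1+2sw+|\zeta|^2w^2$ for the second claim. The first is $E(1+\zeta D/n)^M=e^{\zeta D}$.

(c) By Plancherel's identity, (A.1) and (b), for $s=\pm1$,
$$E\int k^2e^{2s(x-D)}dx\le\frac{e^{1+\rho}}{2\pi}\int e^{-(1-\rho)\omega^2}d\omega.$$
By Cauchy–Schwarz, $\|k\|_1^2\le\int k^2e^{2|x-D|}dx$, which gives the first claim. Fubini's theorem and (b) then show that $Ek$ has the Fourier transform of $\phi(\cdot-D)$.

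(d) Choose $\lambda>0$ with $(e^\lambda-1)\rho<\lambda(1-\gamma_0)$. Apply (a) to
$$g_1(w)=\exp(\lambda w^2\mathbf 1\{|w|\le h\}/h^2)\le1+(e^\lambda-1)w^2/h^2,$$
and use Markov's inequality. ■

The next lemma is deterministic. Call $w_t$ *small* if $|w_t|\le h$ and *large* otherwise. Put
$$S=\sum_{\text{small}}w_t,\quad V=\sum_{\text{small}}w_t^2,\quad\gamma=1-V,\quad\Pi=\prod_{\text{large}}(1+|w_t|),\quad y=x-S,$$
and let $\phi_\gamma$ be the $\mathcal N(0,\gamma)$ density.

**Lemma A.2** *Suppose $\gamma\ge\gamma_0$, where $0<\gamma_0<1$, and at most four of the $w_t$ are large. Constants depend only on $\gamma_0$.*

*(a) $|k(x)|\le C\Pi(1+|y|)^4e^{-y^2/4}$ for all $x$.*

*(b) There is $R_0$ such that, if $R\ge R_0$ and $h\le R^{-7}$, then*
$$\Big|\frac{k(x)}{\phi_\gamma(y)}-1\Big|\le\frac14+C(1+|y|)^4(\Pi-1)\quad\text{for }|y|\le R,$$
*and $e^{sS-s^2V/2}\le2\prod_{\text{small}}(1+sw_t)$ for real $|s|\le R$.*

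*(c) If no $w_t$ is large, then $\nu\le Ce^{-c/h^2}$.*

**Proof of Lemma A.2** (a) For complex $u$ we have $|1+u|\le\exp(\mathrm{Re}\,u+|u|^2/2)$. So the integrand in the inversion formula (A.1) has modulus at most
$$\Pi(1+|\zeta|)^4\exp(-sy+s^2-\gamma_0\omega^2/2).$$
Take $s=y/2$ and integrate.

(b) Write $L(\zeta)=e^{\zeta S-\zeta^2V/2}A(\zeta)B(\zeta)$, where
$$A(\zeta)=\prod_{\text{small}}(1+\zeta w_t)e^{-\zeta w_t+\zeta^2w_t^2/2},\qquad B(\zeta)=\prod_{\text{large}}(1+\zeta w_t).$$
With $s=y/\gamma$, (A.1) becomes
$$k(x)=\phi_\gamma(y)\,E_\omega[A(\zeta)B(\zeta)],\qquad\omega\sim\mathcal N(0,1/\gamma).$$
The inequality used in (a) gives $|A(\zeta)|\le e^{s^2V}\le e^{R^2/\gamma_0^2}$. Also $|\log(1+u)-u+u^2/2|\le|u|^3$ for $|u|\le1/2$, so
$$|\log A(\zeta)|\le h|\zeta|^3\quad\text{whenever }h|\zeta|\le1/2. \tag{A.3}$$
For large $R$ and $|\omega|\le R^2$ we have $|\zeta|\le2R^2$, and the bound in (A.3) is at most $8/R$. Therefore, for $R\ge R_0$,
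$$E_\omega|A-1|^2\le(e^{8/R}-1)^2+2(1+e^{R^2/\gamma_0^2})^2e^{-\gamma_0R^4/2}\le\tfrac1{16}.$$
Expanding the product gives $|B-1|\le(1+|\zeta|)^4(\Pi-1)$. The first claim follows from $|AB-1|\le|A-1|+|A||B-1|$ and Cauchy–Schwarz. The second says $A(s)\ge1/2$, and follows from (A.3).

(c) By (a) we may assume that $h$ is small. Choose $c'\in(0,1/2]$ with $(1-\gamma_0)/(1-c')^2\le1-\gamma_0/2$. For real $|s|\le c'/h$, put $w_t^{(s)}=w_t/(1+sw_t)$. These numbers are bounded by $2h$, and their squares sum to at most $1-\gamma_0/2$. Let $k^{(s)}$ be the function (2) built from them. Since $L(s+\zeta)=L(s)\prod_t(1+\zeta w_t^{(s)})$ for all complex $\zeta$, (A.1) gives
$$k(x)=e^{s^2/2-sx}L(s)\,k^{(s)}(x-s),\qquad L(s)>0.$$
Part (b), applied to $k^{(s)}$ at $y=0$, shows that $k$ is positive at $x(s)=s+\sum_tw_t^{(s)}$. We have $x(0)=S$ and $x'(s)=1-\sum_t(w_t^{(s)})^2\ge\gamma_0/2$. Thus $k>0$ for $|y|\le c'\gamma_0/(2h)$. Integrate (a) over the remaining region. ■

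**Lemma A.3** *Suppose (P) holds and $nE_{t-1}|w_t|^q\le\kappa$. Then $H(E\tilde k,\phi(\cdot-D))\le C\kappa$, where $C$ depends only on $(q,\rho)$.*

**Proof of Lemma A.3** Since $H\le\sqrt2$, we may assume that $\kappa$ is small. Put $h=\kappa^{1/(10q)}$ and $R=\log(1/\kappa)$, so that $R\ge R_0$ and $h\le R^{-7}$. By Markov's inequality,
$$nE_{t-1}\mathbf 1\{|w_t|>h\}\le\kappa^{0.9},\qquad nE_{t-1}|w_t|\mathbf 1\{|w_t|>h\}\le\kappa^{0.9}. \tag{A.4}$$
In particular $E\Pi\le e$, by Lemma A.1(a).

*Step 1: an exceptional event.* Let $\mathcal E$ be the event that $\gamma\ge\gamma_0=(1-\rho)/2$ and at most four of $w_1,\dots,w_M$ are large. Five or more are large with probability at most $E\binom M5(\kappa^{0.9}/n)^5\le\kappa^{4.5}$. With Lemma A.1(d), this gives $\Pr(\mathcal E^c)\le\kappa^4$. By (A.2), Lemma A.1(c) and Cauchy–Schwarz,
$$E\big[\|\tilde k-k\|_1\mathbf 1_{\mathcal E^c}\big]\le C\kappa^2. \tag{A.5}$$

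*Step 2: a pointwise bound on $\mathcal E$.* Put $U=\min(1,\Pi-1)$ and $G(y)=(1+|y|)^{4q+4}\phi_\gamma(y)$. For $|y|\le R$, Lemma A.2(b) gives $|k|\le C\Pi(1+|y|)^4\phi_\gamma(y)$. It also shows that $k(x)<0$ forces $(1+|y|)^4U\ge c$. Hence
$$k_-(x)\le C\Pi U^qG(y)\quad\text{for }|y|\le R.$$
By Lemma A.2(a), $\int_{|y|>R}|k|\le\Pi\kappa^2$ and $\|k\|_1\le C\Pi$. Thus $\nu\le C\Pi(U^q+\kappa^2)$. Since either $\Pi\le2$ or $U=1$, we obtain $\min(\nu,1)\le C(U^q+\kappa^2)$. By (A.2), on $\mathcal E$,
$$|\tilde k(x)-k(x)|\le C\Pi U^qG(y)+\psi_0(x),\qquad\int\psi_0\le C\Pi\kappa^2, \tag{A.6}$$
for some $\psi_0\ge0$.

*Step 3: the expectation of the main term.* On $\mathcal E$, for real $|s|\le R$, Lemma A.2(b) gives
$$G(y)\le Ce^{-y^2/(2\gamma+1/2)}\le Ce^{-sy+(\gamma+1/4)s^2/2}\le2Ce^{-sx+5s^2/8}\prod_{\text{small}}(1+sw_t).$$
Let $g_1(w)=1+sw$ for $|w|\le h$ and $g_1(w)=1+|w|$ otherwise. Then $g_1\ge0$, and by (A.4),
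$$nE_{t-1}[g_1(w_t)-1]\le sD+(1+R)\kappa^{0.9}\le sD+1.$$
If no term is large, $U=0$. Otherwise let $w_t$ have the greatest modulus. As at most four terms are large, $U\le15\min(1,|w_t|)$, and so $(1+|w_t|)U^q\le C|w_t|^q$. In either case,
$$\Pi U^q\prod_{\text{small}}(1+sw_r)\le C\sum_{t\le M}|w_t|^q\prod_{r\ne t}g_1(w_r).$$
Lemma A.1(a) now yields
$$E\big[\Pi U^qG(x-S)\mathbf 1_{\mathcal E}\big]\le C\kappa\,e^{-s(x-D)+5s^2/8}. \tag{A.7}$$

*Step 4: conclusion.* If $|x-D|\le R$, take $s=x-D$ in (A.7). Otherwise take $s=R\,\mathrm{sign}(x-D)$. The bound is then at most $C\kappa e^{-3R|x-D|/8}$, whose integral over $|x-D|>R$ is at most $C\kappa^2$. Combining this with (A.5), (A.6) and $Ek=\phi(\cdot-D)$, we get
$$|E\tilde k(x)-\phi(x-D)|\le\psi_1(x)+\psi_2(x),$$
where $\psi_1(x)=C\kappa e^{-3(x-D)^2/8}$, $\psi_2\ge0$ and $\int\psi_2\le C\kappa^2$.

We have $(\sqrt p-\sqrt{p'})^2\le\min\{(p-p')^2/p',|p-p'|\}$. Use the first bound where $\psi_1\ge\psi_2$ and the second elsewhere. Then
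$$H^2\le4\int\frac{\psi_1(x)^2}{\phi(x-D)}dx+2\int\psi_2\le C\kappa^2.\qquad■$$

**Proof of Theorem 1** Let $\mathcal G=\{(m-\alpha_i)^2\le\varepsilon\sigma^2/10\}$. Given the past, each pilot block mean is farther than $\sigma\sqrt{\varepsilon/10}$ from $\alpha_i$ with probability at most $1/8$. With $j$ blocks, it follows that $\Pr(\mathcal G^c)\le2^j8^{-j/2}=2^{-j/2}$. Together with the Chernoff bound for the Poisson law, this gives
$$\Pr(\mathcal G^c)+\Pr(M\text{ is reset})\le Ce^{-c_1T}, \tag{A.8}$$
where $c_1,C$ depend only on $\varepsilon$.

For the analysis, put $v_t=0$ for $t>T$ and do not reset $M$. By (A.8), this changes the law of the output by at most $Ce^{-c_1T}$ in total variation. Condition on the first $T_0$ periods. On $\mathcal G$, condition (P) holds with
$$D=\frac{\alpha_i-m}{\tau},\qquad\rho=\frac{1+\varepsilon/10}{(1-\varepsilon/5)(1+\varepsilon)}<1.$$
The conditional density of $X$ is $E\tilde k$. The map $x\mapsto m+\tau x$ sends $\mathcal N(D,1)$ to $\mathcal N(\alpha_i,\tau^2)$, whatever the value of $m$.

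(i) On $\mathcal G$ we have $nE_{t-1}|w_t|^q\le2^q\mu\sigma^qn^{1-q}\tau^{-q}\le C\mu T^{1-q/2}$. Lemma A.3, convexity of $H^2$ and (A.8) give $H_i\le C\mu T^{1-q/2}+Ce^{-c_1T/2}$. The second term is absorbed by the first.

(ii) By (A.2), (A.8) and Lemma A.1(c), the total variation distance is at most $E[\nu\mathbf 1_{\mathcal G}]+Ce^{-c_1T}$. Except with probability $2Te^{-\Lambda}$, all $|v_t|\le\mu\sigma\sqrt{T/\Lambda}$. On $\mathcal G$ this makes all $|w_t|\le h:=C\Lambda^{-1/2}$. If also $\gamma\ge\gamma_0$, Lemma A.2(c) gives $\nu\le Ce^{-c\Lambda}$. The rest of $\mathcal G$ has probability at most $Ce^{-c\Lambda}$, by Lemma A.1(d). Its contribution is bounded by Lemma A.1(c) and Cauchy–Schwarz. Now use $H^2\le2\,\mathrm{TV}$.

The last claim of the theorem follows from independence across firms. ■

**Proof of the Corollary** The variables $(v_{i,2j}-v_{i,2j-1})^2/(2\sigma_i^2)$ are nonnegative, with conditional mean one and conditional $(q/2)$th moment at most $2^{q/2}\mu$. After truncation at a large constant, their conditional means exceed $1/(1+\varepsilon/2)$. Azuma's inequality then gives $\Pr(\hat\sigma_i<\sigma_i)\le Ce^{-cT}$.

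Both $\hat\sigma_i$ and $m_i$ depend only on the first $T_0$ periods. On $\mathcal G\cap\{\hat\sigma_i\ge\sigma_i\}$, the conditional argument for Theorem 1(i) applies with $\sigma=\hat\sigma_i$ and the same $\mu$. Average the conditional squared Hellinger distances and sum over $i$. ■

**Proof of Theorem 2** The upper bounds follow from Theorem 1. For the lower bounds we compare Bayes decision problems under a product prior, as in Ray and Schmidt-Hieber (2018).

Let $z_{it}=s_i\ell B_{it}$, where the $B_{it}$ are i.i.d. Bernoulli($p$) and the $s_i$ are i.i.d. labels. Given the labels, $\alpha_i=s_ip\ell$. Put $\varpi=Tp$, which bounds the probability that a firm has a nonzero observation. Consider any event defined by the labels and the output. Its probabilities under a rule and under the normal model differ by at most the worst-case total variation error of that rule.

(i) Let $s_i=\pm1$ with equal probability, $\ell=3T\tau$ and $p=\frac12(\sigma/\ell)^q$. Then $E|v_{it}|^q\le2p\ell^q=\sigma^q$, so both assumptions hold. Also $\varpi\asymp T^{1-q/2}$, $\varpi\le1/18$ and $\alpha_i/\tau=3s_i\varpi$.

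Let $W$ count the firms whose output has sign $s_i$. In the normal model $W$ is binomial with success probability $\Phi(3\varpi)\ge\frac12+\varpi$. Under any rule, given the data and the output, the labels of firms with no nonzero observation are independent and uniform. So $W$ is stochastically smaller than $\mathrm{Bin}(N,\frac12+\frac\varpi2)$. Hence, for every $j$,
$$\Delta_{NT}\ge\Pr\{\mathrm{Bin}(N,\tfrac12+\varpi)\ge j\}-\Pr\{\mathrm{Bin}(N,\tfrac12+\tfrac\varpi2)\ge j\}.$$

Take $j=\lceil N(1+\varpi)/2\rceil$. The derivative of $\Pr\{\mathrm{Bin}(N,\vartheta)\ge j\}$ in $\vartheta$ is $N\Pr\{\mathrm{Bin}(N-1,\vartheta)=j-1\}$. By Stirling's formula this is at least $c\sqrt N$ when $\vartheta\in[\frac12,\frac23]$ and $|\vartheta-j/N|\le N^{-1/2}$. Integrating gives $\Delta_{NT}\ge c\min(1,\sqrt N\varpi)$. If $\sqrt N\varpi\to\infty$, take $j$ midway between the two means instead. Chebyshev's inequality then gives $\Delta_{NT}\to1$.

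(ii) Let $s_i\in\{0,1\}$ with equal probability, $\ell=\frac\sigma2\sqrt{T/\Lambda}$ and $p=e^{-\Lambda}$, so that $\varpi\to0$. For finite $a$,
$$E\exp|v_{it}/\sigma|^a\le pe^{\Lambda/2^a}+e^{(p\ell/\sigma)^a}\to1.$$
For $a=\infty$ we have $|v_{it}|\le\sigma/2$. Also $p\ell^2\le\sigma^2$ for large $T$, so both assumptions hold.

Put $\vartheta=p\ell/\tau$, $R=4\varpi/\vartheta=8\sqrt{(1+\varepsilon)\Lambda}$, and
$$W=\sum_i\mathbf 1\{\text{output}_i<-R\tau\}(1-2s_i-\varpi).$$
Under any rule, given the data and the output, the labels are independent. By Bayes' rule, the conditional mean of $1-2s_i$ is at most $\varpi/(2-\varpi)\le\varpi$. So $W$ has conditional mean at most zero and conditional variance at most $N$.

In the normal model the summands are i.i.d. and bounded by 2. Since $\Phi(-R-\vartheta)\le e^{-4\varpi}\Phi(-R)$, for large $T$ their mean is
$$\xi=\tfrac12\{(1-\varpi)\Phi(-R)-(1+\varpi)\Phi(-R-\vartheta)\}\ge\tfrac\varpi2\Phi(-R)\ge e^{-C'\Lambda}.$$
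Chebyshev's inequality for the event $\{W>N\xi/2\}$ gives $\Delta_{NT}\ge1-20/(N\xi^2)$. This tends to one if $\log N\ge3C'\Lambda$. ■

**Proof of Theorem 3** (i) Let $\bar v_{ij}$ be the mean error in block $j$, and let $Y_{ij}$ be $\bar v_{ij}$ plus the added noise. Let $\varphi\le C\sqrt b$ be the density of that noise. Given the errors in earlier blocks, $Y_{ij}$ has density $E[\varphi(y-\bar v_{ij})\mid\text{past}]$. The covariance inequality for bounded strong mixing variables gives, for each $y$,
$$E\big|E[\varphi(y-\bar v_{ij})\mid\text{past}]-E\varphi(y-\bar v_{ij})\big|\le C\sqrt b\,\varrho^{b'}.$$
Integrate this over $|y|\le\varrho^{-b'/3}$. The integral of the left side over the remaining region is at most $2\Pr(|Y_{ij}|>\varrho^{-b'/3})\le C\varrho^{2b'/3}$. Decoupling one block at a time, the joint law of all the $Y_{ij}$ is therefore within $CNT\sqrt b\,\varrho^{2b'/3}$ of the product of its marginals in total variation. This tends to zero because $N$ is at most polynomial in $T$.

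Under the product law, $b\,\mathrm{Var}(Y_{ij})\le(1+\varepsilon/4+o(1))\sigma^2$ uniformly, whereas
$$b\sigma'^2\to\frac{(1+\varepsilon)\sigma^2}{1+\varepsilon/3}\ge(1+\varepsilon/2)\sigma^2.$$
Also $E|Y_{ij}|^q\le C$. So Assumptions 1 and 2(i) hold for large $T$, with $T'$ periods, variance bound $\sigma'^2$ and $\mu=O(b^{q/2})$. Theorem 1 bounds the remaining error by
$$C\sqrt N\,b^{q/2}T'^{\,1-q/2}\le C\sqrt N\,T^{1-q/2}(\log T)^{2q-2}\to0.$$

(ii) Condition on the original data. The noisy block means computed with $\hat\beta$ and with $\beta_0$ are then two normal vectors with the same covariance. By Jensen's inequality, the squared Mahalanobis distance between their means satisfies
$$Q\le\frac4{\varepsilon\sigma^2}\|\hat\beta-\beta_0\|^2\sum_{i,t}\|x_{it}\|^2=O_p(1).$$
Their likelihood ratio has second moment $e^Q$. Let $\tilde{\boldsymbol\alpha}^0$ be the output computed with $\beta_0$. By Cauchy–Schwarz, for every $Q_0$,
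$$\Pr(\tilde{\boldsymbol\alpha}\in A_{NT})\le\Pr(Q>Q_0)+e^{Q_0/2}\Pr(\tilde{\boldsymbol\alpha}^0\in A_{NT})^{1/2}.$$
The last term tends to zero by (i). Now let $Q_0\to\infty$. ■

**Proof of Theorem 4** We first record three properties of $f\ge0$.

First, $f\le1$ on $(-\infty,0]$. Indeed, $|\mathsf T_K(1+y)|\le1$ on $[-2,0]$, and $|g(y)|\le(2|y|)^K|y|^{-2K}\le1$ for $y<-2$.

Second, the bound $|\mathsf T_K(1+y)|\le(2+2|y|)^K$ gives $|g(y)|\le4^K\min(1,|y|^{-1})$, so $\|f\|_1\le4\sqrt K\,16^K$. The function $f$ is entire of exponential type $4\sqrt K$. By the Paley–Wiener theorem, $\hat f$ vanishes for $|\omega|>4\sqrt K$. Hence
$$\frac1{2\pi}\int|\hat f|\le6K16^K\le e^{5K}. \tag{A.9}$$

Third, let $y_0=4\delta^{-1/2}K^{-2}$. By convexity, $\mathsf T_K(1+y_0)\ge1+K^2y_0$. For large $K$ we also have $(\sin y_0/y_0)^{2K}\ge1/2$. So $f(\sqrt Ky_0)\ge4/\delta$.

It follows that $F(\theta)\le1$ for $\theta\ge\alpha_0$, and $F(\alpha_0-\tau\sqrt Ky_0)\ge4$. Therefore
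$$\sup_\theta|\hat F(\theta)-F(\theta)|\le1\quad\Longrightarrow\quad\alpha_0-4\delta^{-1/2}\tau K^{-3/2}\le\check\alpha\le\alpha_0. \tag{A.10}$$

(i) Take $c_0=\min\{c_1/28,1/108\}$, with $c_1$ from (A.8) at $\varepsilon=1$. Let $|\omega|\le4\sqrt K$. Consider (3) without the truncation and without the reset, as in the proof of Theorem 1. Conditionally on the pilot sample and on $\mathcal G$, Lemma A.1(b) shows that it has mean $e^{\iota\omega\alpha_i/\tau}$ and second moment at most $e^{16K}$. Truncation at $e^{22K}$ changes that mean by at most $e^{-6K}$. With (A.8), the actual statistic satisfies
$$|EZ_i(\omega)-e^{\iota\omega\alpha_i/\tau}|\le e^{-6K}+Ce^{22K-c_1T}\le Ce^{-6K}.$$
By (A.9), $\sup_\theta|E\hat F-F|\le Ce^{-K}\le1/2$ for large $K$. Independence across firms and $|Z_i|\le e^{22K}$ give
$$E\sup_\theta|\hat F-E\hat F|\le e^{27K}N^{-1/2}\le N^{-1/4}.$$
Markov's inequality and (A.10) finish the proof.

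(ii) In this part let $K=\min\{T,\lceil\log N\rceil\}$. Fix $\delta'\in(\delta,1)$, and choose $c_*\in(0,1]$ with $(1+\cosh c_*)/2\le1/\delta'$. Put $x_*=1+c_*^2/(2K^2)$ and $x_j=\cos(j\pi/K)$ for $0\le j\le K$.

Lagrange interpolation gives $P(x_*)=\sum_j\lambda_jP(x_j)$ for all polynomials $P$ of degree at most $K$, where $\lambda_j=\prod_{l\ne j}(x_*-x_l)/(x_j-x_l)$. The sign of $\lambda_j$ is $(-1)^j$, and $\lambda_0\ge1$. Taking $P=1$ and $P=\mathsf T_K$, and using $x_*\le\cosh(c_*/K)$, we find
$$\sum_j\lambda_j=1,\qquad\sum_j|\lambda_j|=\mathsf T_K(x_*)\le\cosh c_*.$$

Let $G_0$ put mass $\lambda_j$ at $x_j$ for even $j$. Let $G_1$ put mass one at $x_*$ and mass $|\lambda_j|$ at $x_j$ for odd $j$. The two measures have the same moments up to order $K$, and their common total mass is at most $1/\delta'$. Normalize them to probabilities. Each then has mass at least $\delta'$ at its upper endpoint, which is $1$ for $G_0$ and $x_*$ for $G_1$.

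Let $d=e^{-5/2}\sqrt{K/T}$. Draw $2\alpha_i/(d\sigma)$ i.i.d. from $G_0$ or from $G_1$, so that $|\alpha_i|\le d\sigma$. Given $\alpha_i$, let $z_{it}=\pm\sigma$ be i.i.d. with mean $\alpha_i$. Assumption 1 holds.

Relative to the uniform law on $\{\pm\sigma\}^T$, a firm's record has conditional density $\prod_t(1+\alpha_iz_{it}/\sigma^2)$. Expand this in the orthonormal products of the $z_{it}/\sigma$. The squared $L^2$ distance between the two mixture densities is then at most
$$4\sum_{K<j\le T}\binom Tjd^{2j}\le4\sum_{j>K}(eTd^2/j)^j\le e^{-4K},$$
and it is zero if $K=T$. So the laws of the two panels are within $1/N$ in total variation.

The two frontiers differ by $\sigma dc_*^2/(4K^2)$, which is of order $r_{NT}$. Under either prior, at least $\delta N$ firms are on the frontier with probability at least $1-e^{-2N(\delta'-\delta)^2}$. The two-point testing argument now shows that any estimator errs by at least half the difference, with probability at least $\frac12-\frac1{2N}-e^{-2N(\delta'-\delta)^2}\ge\frac13$, for some admissible $\boldsymbol\alpha$.

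(iii) If $\tilde{\boldsymbol\alpha}\sim\mathcal N(\boldsymbol\alpha,\tau^2I_N)$, then $Z_i(\omega)$ is unbiased for $e^{\iota\omega\alpha_i/\tau}$ and is bounded by $e^{8K}$ on the support of $\hat f$. By (A.9), the premise of (A.10) fails with probability at most $e^{13K}N^{-1/2}\to0$. Theorem 3(ii) transfers this conclusion to the actual $\tilde{\boldsymbol\alpha}$. ■
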